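# Sharp constants in concentration inequalities for exponential weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown vector is observed in white Gaussian noise of known level σ and is estimated with multipliers that are nonincreasing in the coordinate index. Golubev and Ostrovski proved that, for exponential weighting of ordered smoothers, the loss exceeds the oracle risk r by at most a quantity of order σ√(mr) + σ²m in L^m. We find the exact worst-case size of this excess for their method as m → ∞, uniformly in r. We then construct other a priori weights, supported on step multipliers. With these weights the excess moments are at most those of σ²(χ²_ρ − ρ + 4ζ), up to a factor 1 + ε and an additive constant. Here ρ = r/σ² and ζ is an independent standard exponential variable. The bound holds for every m ≥ 1 and for all ordered families at once. As m + ρ → ∞, it cannot be improved by any method whose worst-case mean positive excess is o(r).

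## 1 Introduction and main results

We consider the estimation of a vector μ ∈ ℝⁿ from the data

$$Y_i=\mu_i+\sigma\xi_i,\qquad i=1,\dots,n,$$

where the ξ_i are independent N(0,1) variables and σ > 0 is known. A multiplier h ∈ [0,1]ⁿ defines the estimate h·Y, the product being taken coordinatewise. Its risk and the oracle risk of a family 𝓗 are

$$R(\mu,h)=\|(1-h)\cdot\mu\|^2+\sigma^2\|h\|^2,\qquad r(\mu,\mathcal H)=\inf_{h\in\mathcal H}R(\mu,h).$$

Let 𝓜 = {h : 1 ≥ h₁ ≥ … ≥ h_n ≥ 0}.

**Definition 1.1.** A finite set 𝓗 ⊂ 𝓜 is a *set of ordered multipliers* if any two of its elements satisfy h ≤ g or g ≤ h coordinatewise.

Given a priori weights π_h and a temperature β > 0, exponential weighting returns Σ_h w_h(Y) h·Y, where the w_h sum to one and

$$w_h(Y)\propto\pi_h\exp\Big[-\frac{\hat R(h)}{2\beta\sigma^2}\Big],\qquad \hat R(h)=\|(1-h)\cdot Y\|^2+2\sigma^2\|h\|_1. \tag{1.1}$$

By β = 0 we mean selecting a minimizer of R̂, that is, Mallows' C_p.

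We measure the quality of an estimate μ̃ by $\mathsf M_m[\Delta(\tilde\mu,\mathcal H)]$, m ≥ 1, where

$$\Delta(\tilde\mu,\mathcal H)=\frac{\|\tilde\mu-\mu\|^2-r(\mu,\mathcal H)}{\sigma^2},\qquad \mathsf M_m[X]=\big(\mathbf E[X]_+^m\big)^{1/m}.$$

Throughout, K denotes universal constants, and C(·) denotes constants that depend only on their arguments.

Concentration inequalities for ordered smoothers go back to Kneip [12], who treated β = 0. For β > 0 the following assumptions were used in [7, 11].

**Condition 1.1.** π_h = 1 − exp[−(‖h⁺‖₁ − ‖h‖₁)/β], where h⁺ is the successor of h in 𝓗, and π_h = 1 for the largest element.

**Condition 1.2.** For some K∘ > 0, ‖h‖² − ‖g‖² ≥ K∘(‖h‖₁ − ‖g‖₁) whenever h ≥ g belong to 𝓗.

Write $\hat\mu^\circ_\beta$ for exponential weighting over 𝓗 under Condition 1.1. Building on Leung and Barron [14], Chernousova, Golubev and Krymova [7] bounded its mean risk, with a logarithmic remainder, for β ≥ 4. Our starting point is the main theorem of Golubev and Ostrovski [11].

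**Theorem 1.1 ([11]).** *Let 𝓗 be a set of ordered multipliers, β > 0, and let Conditions 1.1 and 1.2 hold. Put r = r(μ,𝓗) and r_β = r + 2βσ² log(2 + r/σ²). Then for all μ and m ≥ 1,*

$$\mathsf M_m\big[\|\hat\mu^\circ_\beta-\mu\|^2-r_\beta\big]\le K\sigma\sqrt{mr_\beta}+K\sigma^2m+C(K_\circ,\beta)\sigma^2 .$$

The strongest later result that we know of concerns another method, Q-aggregation.

**Theorem 1.2 (Bellec and Yang [3]).** *Let 𝓗 be a set of ordered multipliers and let g minimize R(μ,·) over 𝓗. The Q-aggregate satisfies*

$$\mathbf P\big\{\|\hat\mu^Q-\mu\|^2>\|g\cdot Y-\mu\|^2+K\sigma^2x\big\}\le Ke^{-x},\qquad x\ge1 .$$

With ρ = r/σ², both theorems bound $\mathsf M_m[\Delta]$ by a quantity of order √(mρ) + m. We shall see that this order is unavoidable, so the methods can differ in the worst case only through their constants. Our aim is to find these constants and the best ones that any method can have.

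We begin with the estimate of Theorem 1.1, under a weaker assumption.

**Condition 1.3.** For some A, $\sum_{h:\|h\|^2\le s}\pi_h\le A(1+s)$ for all s ≥ 0.

Since π_h ≤ (‖h⁺‖₁ − ‖h‖₁)/β, Condition 1.2 implies Condition 1.3 with A = 1 + 1/(K∘β). Two-element families satisfy it with A = 2.

For 0 < λ ≤ 1/16, let κ ∈ (0,1/8] be the solution of λ = κ − 4κ², and put

$$\gamma^\circ(\lambda)=4\kappa^2+\frac{2\kappa^2}{1-2\lambda-2\kappa},\qquad 
\Psi^\circ_m(\rho)=\min_{0<\lambda\le1/16}\frac m{e\lambda}\exp\Big[\frac{\rho\,\gamma^\circ(\lambda)}m\Big]. \tag{1.2}$$

We have Ψ°_m(ρ) ∼ √(12mρ/e) when m/ρ → 0, and Ψ°_m(ρ) ∼ 16m/e when ρ/m → 0.

**Theorem 1.3.** *Let ε > 0 and β > 0.*

*(i) Let 𝓗 be a set of ordered multipliers and let Conditions 1.1 and 1.3 hold. For all μ and m ≥ m₀(ε), with ρ = r(μ,𝓗)/σ²,*

$$\mathsf M_m[\Delta(\hat\mu^\circ_\beta,\mathcal H)]\le(1+\varepsilon)\Psi^\circ_m(\rho)+C(\varepsilon,\beta,A).$$

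*(ii) For all ρ ≥ 0 and m ≥ m₁(ε,β), there are n, a two-element set of ordered multipliers 𝓗, and μ with r(μ,𝓗) ≤ σ²ρ, such that*

$$\mathsf M_m[\Delta(\hat\mu^\circ_\beta,\mathcal H)]\ge(1-\varepsilon)\Psi^\circ_m(\rho).$$

*Both statements also hold for β = 0, without Conditions 1.1 and 1.3.*

Since $\mathsf M_m$ is nondecreasing in m and Ψ°_m(ρ) ≤ K(√(mρ) + m), part (i) contains Theorem 1.1. By part (ii), a smaller leading term requires a different estimate. We obtain one by keeping (1.1) and changing the a priori weights and their support.

A *k-partition* P is a sequence of integers 0 = n₀ ≤ n₁ ≤ … ≤ n_k ≤ min(n,k⁶). Its blocks are the nonempty intervals (n_{j−1},n_j], and its tail is (n_k,n]. Let 𝓒_P be the convex set of h ∈ [0,1]ⁿ that are constant on each block and vanish on the tail. Let 𝓢_k consist of the h that lie in 𝓒_P for some k-partition P and have all their entries in k⁻⁶ℤ. Define

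$$a(k)=20k\log^2(k+1),\qquad \pi_h=\sum_{k\ge1:\ h\in\mathcal S_k}e^{-a(k)} .$$

Let $\hat\mu^*_\beta$ be exponential weighting over ⋃_k 𝓢_k with these weights. It depends neither on 𝓗 nor on m.

For real ρ ≥ 0, let χ²_ρ be a gamma variable with shape ρ/2 and scale 2, with χ²₀ = 0. Let ζ be an independent standard exponential variable. Put

$$\Phi_m(\rho)=\mathsf M_m[\chi^2_\rho-\rho],\qquad\Psi_m(\rho)=\mathsf M_m[\chi^2_\rho-\rho+4\zeta].$$

**Theorem 1.4.** *Let β > 0 and ε > 0. For all n, all nonempty 𝓗 ⊂ 𝓜, all μ and all m ≥ 1, with ρ = r(μ,𝓗)/σ²,*

$$\mathsf M_m[\Delta(\hat\mu^*_\beta,\mathcal H)]\le(1+\varepsilon)\Psi_m(\rho)+C(\varepsilon,\beta), \tag{1.3}$$

$$\mathsf M_m[\Delta(\hat\mu^*_\beta,\mathcal H)]\le\Phi_m(\rho)+Km+C(\beta)(1+\rho)^{1/3}\log^2(2+\rho). \tag{1.4}$$

Here 𝓗 need not be ordered, and no analogue of Condition 1.2 is required. In particular one may take 𝓗 = 𝓜, whose oracle risk is at most that of every ordered family.

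To state the converse, call a *rule* any collection μ̃ of estimates, one for each n and each set of ordered multipliers 𝓗. Put

$$\mathcal E_m(\tilde\mu,\rho)=\sup\big\{\mathsf M_m[\Delta(\tilde\mu,\mathcal H)]:\ n,\ \mathcal H\text{ ordered},\ r(\mu,\mathcal H)\le\sigma^2\rho\big\}.$$

**Theorem 1.5.** *Every rule satisfies 𝓔_m(μ̃,ρ) ≥ Φ_m(⌊ρ⌋). If in addition 𝓔₁(μ̃,ρ) = o(ρ) as ρ → ∞, then*

$$\liminf_{m+\rho\to\infty}\frac{\mathcal E_m(\tilde\mu,\rho)}{\Psi_m(\rho)}\ge1 .$$

Thus $\mathcal E_m(\hat\mu^*_\beta,\rho)\sim\Psi_m(\rho)$ however m + ρ tends to infinity. The term χ²_ρ − ρ is the fluctuation incurred in estimating ρ free parameters. The term 4ζ is the price of not knowing the oracle.

These facts have the following counterpart for probabilities.

**Theorem 1.6.** *Let ε > 0 and r = r(μ,𝓗). Under the assumptions of Theorem 1.3(i), for x ≥ x₀(ε,β,A),*

$$\mathbf P\big\{\|\hat\mu^\circ_\beta-\mu\|^2>r+(1+\varepsilon)\big(\sqrt{24}\,\sigma\sqrt{rx}+16\sigma^2x\big)\big\}\le e^{-x}. \tag{1.5}$$

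*Under the assumptions of Theorem 1.4, for x ≥ x₀(ε,β),*

$$\mathbf P\big\{\|\hat\mu^*_\beta-\mu\|^2>r+(1+\varepsilon)\big(2\sigma\sqrt{rx}+4\sigma^2x\big)\big\}\le e^{-x}. \tag{1.6}$$

*Neither √24 nor 16 can be decreased in (1.5), even for two-element families. No rule satisfies (1.6), uniformly over n, μ and ordered families, with 2 or 4 replaced by a smaller number.*

In particular, consider the bound exp[−x²/(Kσ²) + C] for **P**{‖μ̂ − μ‖ ≥ √r + x}, which is the form used in [12] and [11, Theorem 1.4]. The infimum of the admissible constants K is 16 for $\hat\mu^\circ_\beta$ and 4 for $\hat\mu^*_\beta$.

Several ingredients have a history.

- The oracle over 𝓜 was studied by Beran and Dümbgen [4] and, through blockwise Stein rules, by Cavalier and Tsybakov [6]. Peng [16] describes its block structure, and [17] gives optimal rates for convex aggregation of affine estimates.
- Exponential weighting of shrinkage estimates appears in [8], and priors on jump patterns appear in [2].
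- Deviation bounds for James–Stein losses can be found in [13, 18]. Lemma 3.7 below uses the empirical Bayes view of Efron and Morris [9].
- The change of measure in the proof of Theorem 1.5 is in the spirit of Brown and Low [5].

To our knowledge, these works do not identify the constants above.

## 2 Comparative study

Theorem 1.3 shows that the worst-case excess of $\hat\mu^\circ_\beta$ is larger than Ψ_m(ρ) by a factor √6 when 1 ≪ m ≪ ρ, and by a factor 4 when m ≫ 1 + ρ. Two examples show that Q-aggregation does not satisfy (1.3) either.

**Fixed m.** Let σ = 1, n = 1, ρ ≥ 1, 𝓗 = {h} and μ = √(ρ − h²)/(1 − h), so that r(μ,𝓗) = ρ. Any rule that returns a convex combination of the given smoothers returns hY. As h ↑ 1, its excess tends to ξ₁² − 1 − 2√(ρ − 1) ξ₁. On the other hand, Ψ_m(ρ) ∼ √(2ρ) $\mathsf M_m[\xi_1]$ by the central limit theorem. Hence every such rule has

$$\liminf_{\rho\to\infty}\mathcal E_m(\tilde\mu,\rho)/\Psi_m(\rho)\ge\sqrt2 .$$

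So it is necessary to leave the convex hull of the family, as $\hat\mu^*_\beta$ does.

**Large m.** Let σ = 1, μ = 0 and 𝓗 = {0,(t,…,t)}. The Q-aggregate of [3] is θtY, where θ ∈ [0,1] minimizes

$$(1-\theta t)^2\|Y\|^2+2\theta tn+\tfrac12\theta(1-\theta)t^2\|Y\|^2 .$$

The minimizer is θ = 1 when ‖Y‖² ≥ sn, where s = 4/(4 − 3t). This event has probability exp[−nφ(s)/2 + o(n)], where

$$\varphi(s)=s-1-\log s .$$

On it the loss is at least nt²s. Taking n ∼ 2m/φ(s) and then t → 0 gives

$$\liminf_{m\to\infty}\mathcal E_m(\hat\mu^Q,0)/\Psi_m(0)\ge16/9 .$$

These comparisons concern the excess over the oracle risk. We do not claim for $\hat\mu^*_\beta$ the constant mean regret that follows from Theorem 1.2. The result of [3] also does not require monotonicity in the coordinate index, which we assume, as does [11]. Finally, the weights defining $\hat\mu^*_\beta$ were chosen to keep the proof short, and we make no claim about their numerical performance.

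## 3 Proofs

By scaling we take σ = 1. Write R(h) = R(μ,h) and L(h) = ‖h·Y − μ‖². Put

$$\gamma(\lambda)=-\lambda-\tfrac12\log(1-2\lambda),\qquad\lambda<1/2 .$$

Then **E** exp[λ(χ²_ρ − ρ)] = exp[ργ(λ)] and γ(λ) ≤ λ²/(1 − 2λ₊).

The functional $\mathsf M_m$ is monotone and subadditive. Since $x_+^m\le(m/e\lambda)^me^{\lambda x}$,

$$\mathsf M_m[X]\le\frac m{e\lambda}\big(\mathbf Ee^{\lambda X}\big)^{1/m},\qquad\lambda>0. \tag{3.1}$$

### 3.1 Auxiliary facts

Expanding the squares gives

$$\begin{aligned}L(h)&=R(h)+\sum_i h_i^2(\xi_i^2-1)-2\sum_i h_i(1-h_i)\mu_i\xi_i,\\ \hat R(h)-\|\xi\|^2&=R(h)+\sum_i(h_i^2-2h_i)(\xi_i^2-1)+2\sum_i(1-h_i)^2\mu_i\xi_i.\end{aligned} \tag{3.2}$$

**Lemma 3.1.** *For a set of ordered multipliers 𝓗 there is a variable T ≥ 0 with **P**{T > x} ≤ Ke^{−x/K} such that, for all h ∈ 𝓗,*

$$|L(h)-R(h)|\le R(h)/2+T,\qquad\big|\hat R(h)-\|\xi\|^2-R(h)\big|\le R(h)/2+T .$$

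*Proof.* We use [11, Lemma 3.1], which derives from [10, Lemma 2]. It states that, for ordered 𝓗 and α ∈ (0,1/4), each of the variables

$$\max_{h}\Big\{\pm\sum_i h_i(\xi_i^2-1)-\alpha\|h\|^2\Big\},\qquad\max_h\Big\{\pm\sum_i(1-h_i)\mu_i\xi_i-\alpha\|(1-h)\cdot\mu\|^2\Big\}$$

exceeds x/α with probability at most Ke^{−x/K}. Apply it with α = 1/8 to the ordered families {h}, {h²} and {2h − h²}. The claim follows from (3.2) and h(1 − h) = (1 − h) − (1 − h)². ∎

In the next two lemmas, 𝓗 is a set of ordered multipliers, g minimizes R over 𝓗, ρ = R(g), and D(h) = R̂(h) − R̂(g). Fix λ ∈ (0,1/16], take κ as in (1.2), and put κ′ = λ/(1 − 2λ). Since κ = λ/(1 − 4κ), we have λ ≤ κ′ ≤ κ ≤ 2λ. Define

$$X(h)=\begin{cases}\lambda L(h)-\kappa D(h),&h\ge g,\\ \lambda L(h)-\kappa'D(h),&h\le g.\end{cases}$$

**Lemma 3.2.** *For all h ∈ 𝓗, **E** e^{X(h)} ≤ exp{[λ + γ°(λ)]ρ}.*

*Proof.* By independence it suffices to treat one coordinate, so we drop the index. Let ν be κ or κ′, according to the case. Put p = 1 − h, q = 1 − g, s = ν(q² − p²) and α = λh² + s. The coordinate contributes

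$$\lambda(h\xi-p\mu)^2+s(\mu+\xi)^2-2\nu(h-g)$$

to X(h). By Gaussian integration, the logarithm of its exponential moment is

$$\nu g^2-(\nu-\lambda)h^2+\gamma(\alpha)+\mu^2\,\frac{\lambda p^2+(1-2\lambda)s}{1-2\alpha}. \tag{3.3}$$

Suppose h ≥ g, and put y = 2κh. Then 0 ≤ α = y − y² − κ(2g − g²) ≤ y − y². Hence

$$\gamma(\alpha)\le\frac{y^2(1-y)^2}{(1-y)^2+y^2}\le y^2=(\kappa-\lambda)h^2 .$$

Also α ≤ λ + κ and λ ≤ (1 − 2λ)κ. The coefficient of μ² is therefore at most

$$\frac{(1-2\lambda)\kappa}{1-2\lambda-2\kappa}\,q^2=[\lambda+\gamma^\circ(\lambda)]q^2 .$$

Since κ ≤ λ + γ°(λ), the quantity (3.3) is at most [λ + γ°(λ)](g² + q²μ²).

Suppose h ≤ g. Then −2κ′g ≤ α ≤ λg², so γ(α) ≤ 4κ′²g². The coefficient of μ² equals λq²/(1 − 2α) ≤ κ′q². The same bound follows, because

$$\kappa'+4\kappa'^2=\lambda+2\lambda\kappa'+4\kappa'^2\le\lambda+6\kappa^2\le\lambda+\gamma^\circ(\lambda).\qquad∎$$

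**Lemma 3.3.** *For θ ∈ (0,1) and S ≥ ρ,*

$$\mathbf E\max_{h\in\mathcal H:\,R(h)\le S}e^{\theta X(h)}\le C(\theta)(1+\lambda^2S)^4\exp\{\theta[\lambda+\gamma^\circ(\lambda)]\rho\}.$$

*Proof.* The function u(h) = ‖h‖² − ‖(1 − h)·μ‖² is nondecreasing on 𝓗, and |u(h)| ≤ S when R(h) ≤ S. Let h ≤ h′ have risks at most S and lie on the same side of g. Put δ = u(h′) − u(h) ≤ 2S. Then

$$\|h'-h\|^2+\|(h'-h)\cdot\mu\|^2\le\delta,\qquad|R(h')-R(h)|\le\delta .$$

By (3.2), X(h′) − X(h) has variance at most Kλ²δ. Its mean is at most (κ − λ)δ ≤ 16λ²δ in absolute value. It is a Gaussian polynomial of degree two, so its L^p norm is at most C(p)λ√δ (1 + λ√S).

Let Z(h) = exp{θ[X(h) − (λ + γ°(λ))ρ]/4}. Lemma 3.2 gives **E**Z(h)^{4/θ} ≤ 1. Moreover,

$$|Z(h')-Z(h)|\le|X(h')-X(h)|\,[Z(h')+Z(h)] .$$

Hölder's inequality with p = 4/(1 − θ) yields

$$\mathbf E|Z(h')-Z(h)|^4\le C(\theta)(1+\lambda^2S)^2\lambda^4[u(h')-u(h)]^2 .$$

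We now use Móricz's inequality [15, Theorem 1]: if **E**|Z_j − Z_i|⁴ ≤ (t_j − t_i)² for all i < j and some t₀ ≤ … ≤ t_N, then **E** max_j |Z_j − Z₀|⁴ ≤ K(t_N − t₀)². Applying it on each side of g, starting from g, proves the lemma. ∎

The next lemma describes Ψ_m. For c ≥ 0, let λ_c be the largest λ ∈ (0,1/4] with 2cλ² ≤ 1 − 2λ, and put

$$x_c=\frac{2\lambda_c}{1-2\lambda_c},\qquad y_c=\frac1{\lambda_c}-cx_c,\qquad G(c)=\frac{\exp[c\gamma(\lambda_c)]}{e\lambda_c}.$$

Then y_c ≥ 0, and y_c = 0 unless λ_c = 1/4.

**Lemma 3.4.** *(i) $\mathsf M_m[\chi^2_\nu]\le\nu+2m$. The functions Φ_m and Ψ_m are nondecreasing, and Φ_m ≤ Ψ_m ≤ Φ_m + 4m.*

*(ii) If m → ∞ and ρ/m → c < ∞, then Ψ_m(ρ)/m → G(c). Moreover, for any α_m → 1,*

$$\liminf\ m^{-1}e^{-y_c/4}\,\mathsf M_m[\alpha_m\chi^2_\rho-\rho+y_cm]\ge G(c). \tag{3.4}$$

*(iii) If ρ/m → ∞, then m + ρ^{1/3}log²ρ = o(Ψ_m(ρ)).*

*Proof.* (i) For j = ⌈m⌉ we have $\mathbf E(\chi^2_\nu)^j=\prod_{i=0}^{j-1}(\nu+2i)\le(\nu+2m)^j$. Increasing ρ adds an independent centered variable, so monotonicity follows from Jensen's inequality. Finally, $\mathsf M_m[\zeta]\le m$.

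(ii) Apply (3.1) with λ < λ_c, and let λ ↑ λ_c after taking the limit in m. This gives limsup Ψ_m(ρ)/m ≤ G(c).

For c > 0, Cramér's theorem gives

$$\mathbf P\{\chi^2_\rho\ge(1+x_c)\rho\}=\exp\{-mc[\lambda_cx_c-\gamma(\lambda_c)]+o(m)\}.$$

On this event the variable in (3.4) is at least m(1/λ_c − o(1)). For c = 0 this lower bound holds surely. Since cλ_c x_c + y_c/4 = 1, we obtain (3.4). Taking α_m = 1 and using **P**{4ζ ≥ y_c m} = exp(−y_c m/4) gives the lower bound for Ψ_m.

(iii) By the central limit theorem, Ψ_m(ρ) ≥ Φ₁(ρ) ≥ √ρ/K for large ρ. It remains to show that Ψ_m(ρ)/m → ∞ when also m → ∞. By monotonicity and (ii), the lower limit is at least G(c) for every c. Finally, G(c) ≥ 1/(eλ_c) → ∞ as c → ∞. ∎

We turn to step multipliers. On a block B of size d, the best constant multiplier is g_B = ‖μ_B‖²/(‖μ_B‖² + d), and its risk on B is d·g_B.

**Lemma 3.5.** *Let ρ = r(μ,𝓜) and l = ⌈ρ^{1/3}⌉ + 4. There is an l-partition P₀ with $\min_{\mathcal C_{P_0}}R\le\rho+10l$.*

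*Proof.* Let f minimize R over 𝓜, and let B be a maximal interval on which f has a constant value v. One can slightly raise v if v < 1, and slightly lower it if v > 0, without leaving 𝓜. Hence v = g_B < 1, and the risk on B of a constant v′ equals

$$|B|\Big[v+\frac{(v'-v)^2}{1-v}\Big].$$

In particular, ρ = Σ_i f_i.

Write v = sin²θ with θ ∈ [0,π/2). Let θ′ be the nearest multiple of π/(2l), with ties rounded down, and put v′ = sin²θ′. Then |θ′ − θ| ≤ π/(4l) and |θ′ − θ| ≤ min(θ, π/2 − θ) ≤ sin 2θ. Therefore

$$|v'-v|=|\sin(\theta'-\theta)\sin(\theta'+\theta)|\le\frac\pi{4l}\cdot2\sin2\theta=\frac\pi l\sqrt{v(1-v)} .$$

The rounded vector f′ thus satisfies R(f′) ≤ (1 + π²/l²)ρ ≤ ρ + 10l. It is nonincreasing and has at most l nonzero values. If f′_i > 0, then f_i ≥ sin²(π/(4l)) ≥ 1/(4l²). Its support therefore has size at most 4l²ρ ≤ l⁶. ∎

**Lemma 3.6.** *Let g minimize R over 𝓒_P. Then **E**F(L(g)) ≤ **E**F(χ²_{R(g)}) for every convex nondecreasing F of polynomial growth.*

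*Proof.* The losses on the blocks are independent, so we may replace them one at a time. The loss on the tail is a constant ν, and Jensen's inequality allows us to replace it by χ²_ν.

Consider a block B of size d with v = g_B > 0. Blocks with v = 0 contribute nothing. For θ ∈ ℝ^d, the variable ‖vξ_B − (1 − v)θ‖² is v² times a noncentral chi-square variable. It therefore has the law of v²χ²_d + Π(‖θ‖²), where Π is an independent compound Poisson process with positive jumps.

The function s ↦ **E**F(v²χ²_d + Π(s)) is convex. Indeed, Π has nonnegative, stationary, independent increments, and F(x + y) − F(x) is nondecreasing in x for y ≥ 0.

Take θ ∼ N(0, v(1 − v)⁻¹I_d), so that **E**‖θ‖² = ‖μ_B‖². Then vξ_B − (1 − v)θ ∼ N(0,vI_d). By Jensen's inequality we may replace the loss on B by vχ²_d.

Finally, write χ²_d = χ²_{vd} + χ²_{(1−v)d} with independent terms. Then **E**[χ²_{vd} | χ²_d] = vχ²_d. Another use of Jensen's inequality replaces vχ²_d by χ²_{vd}, and vd is the risk on B. ∎

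**Lemma 3.7.** *Let θ ∈ ℝ^d, ξ ∼ N(0,I_d), J(z) = (1 − d/‖z‖²)₊, and*

$$\ell(\theta,\xi)=\|J(\theta+\xi)(\theta+\xi)-\theta\|^2 .$$

*Put v = ‖θ‖²/(‖θ‖² + d). For 0 < λ < 1/4,*

$$\mathbf Ee^{\lambda\ell(\theta,\xi)}\le\frac{K\sqrt d}{1-4\lambda}\,(1-2\lambda)^{-dv/2}.$$

*Proof.* Put q = 1 − v. First replace θ by an independent vector θ′ ∼ N(0,(v/q)I_d), and let Z = θ′ + ξ. Given Z, θ′ has the law N(vZ,vI_d). Hence

$$\mathbf E\big[e^{\lambda\ell(\theta',\xi)}\mid Z\big]=(1-2\lambda v)^{-d/2}\exp\Big[\frac{\lambda(J(Z)-v)^2\|Z\|^2}{1-2\lambda v}\Big]. \tag{3.5}$$

Let w = q‖Z‖²/d, which has the law of χ²_d/d. We claim that

$$\frac{(J(Z)-v)^2\|Z\|^2}{1+q}\le d\,\varphi(w). \tag{3.6}$$

For w ≥ q, the left side equals dq(w − 1)²/[(1 + q)w]. There are three cases.

- If w ≥ 1, it is at most d(w − 1)²/(2w) ≤ dφ(w).
- If q ≤ w ≤ 1, it is at most d(1 − w)²/(1 + w). This is at most dφ(w), because −log w ≥ 2(1 − w)/(1 + w).
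- If w < q, then J(Z) = 0. The left side is nondecreasing in w and φ is decreasing, so the claim follows from the case w = q.

Since 1 − 2λv ≥ (1 + q)/2, the exponent in (3.5) is at most 4λV, where V = dφ(w)/2. Chernoff's bound gives **P**{V > x} ≤ 2e^{−x}. Together with 1 − 2λv ≥ (1 − 2λ)^v, this yields

$$\mathbf Ee^{\lambda\ell(\theta',\xi)}\le\frac2{1-4\lambda}(1-2\lambda)^{-dv/2}. \tag{3.7}$$

We now return to the fixed vector θ. By rotation invariance, ℓ(θ′,ξ) has the law of ℓ(cθ,ξ), where c ≥ 0 is independent of ξ and c² ∼ χ²_d/d.

Write J(z)z = z − S(z), where S(z) = p(z)z and p(z) = min(1, d/‖z‖²). Then ℓ(cθ,ξ) = ‖ξ − S(cθ + ξ)‖² and ‖S‖ ≤ √d. The map S is Lipschitz, and off the sphere ‖z‖² = d its derivative has norm p(z). For z = cθ + ξ we have p(z)‖cθ‖ ≤ √d + ‖ξ‖. Hence, for almost all c,

$$\Big|\frac{\partial\ell(c\theta,\xi)}{\partial\log c}\Big|\le2(\sqrt d+\|\xi\|)^2 .$$

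If ‖ξ‖ ≤ 5√d and 1 ≤ c² ≤ 1 + 1/d, it follows that ℓ(θ,ξ) ≤ ℓ(cθ,ξ) + 36. By Stirling's formula, this range of c has probability at least 1/(K√d). So the contribution of {‖ξ‖ ≤ 5√d} to **E**e^{λℓ(θ,ξ)} is at most K√d times the right side of (3.7).

If ‖ξ‖ > 5√d, then λℓ(θ,ξ) ≤ 0.36‖ξ‖² ≤ 0.4‖ξ‖² − d. This event contributes at most e^{−d}5^{d/2} ≤ 1. ∎

### 3.2 Proof of Theorem 1.3

The ratio γ°(λ)/λ² is nondecreasing. Since (1 − 4κ)⁴ ≥ (1 − 8κ)² = 1 − 16λ, we also have

$$6\lambda^2\le\gamma^\circ(\lambda)\le\frac{6\lambda^2}{(1-4\kappa)^3}\le\frac{6\lambda^2}{1-16\lambda}. \tag{3.8}$$

The lower bound gives

$$\Psi^\circ_m(\rho)\ge\max\big\{\sqrt{12m\rho/e},\ 16m/e\big\}\ge\sqrt{m(\rho+m)}. \tag{3.9}$$

**Upper bound.** Let λ attain the minimum in (1.2). Comparing it with λ/2 gives ργ°(λ) ≤ (4/3)m log 2 ≤ m. Hence 6λ²ρ ≤ m.

Take S = Q(ρ + m), where Q ≥ 5 will be chosen below. Then λ²S ≤ Qm. Put

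$$V=\max_{h\in\mathcal H:\,R(h)\le S}X(h)/\lambda-\rho .$$

Apply Lemma 3.3 with θ = 1/(1 + ε), and (3.1) with θλ in place of λ. This gives

$$\mathsf M_m[V]\le(1+\varepsilon)\big[C(\varepsilon)(1+Qm)^4\big]^{1/m}\,\Psi^\circ_m(\rho). \tag{3.10}$$

If R(h) ≤ S, then L(h) ≤ ρ + V + 2[D(h)]₊. For every h, Lemma 3.1 gives

$$L(h)\le\tfrac32R(h)+T,\qquad D(h)\ge\tfrac12[R(h)-W],\qquad\text{where }W=3\rho+4T. \tag{3.11}$$

If R(h) > S, these inequalities imply L(h) ≤ 8D(h) + 17T − Qm. Write ⟨·⟩ for the average with respect to the weights w_h(Y). By convexity of the loss,

$$\|\hat\mu^\circ_\beta-\mu\|^2-\rho\le V_++[17T-Qm]_++8\langle D_+\rangle . \tag{3.12}$$

The tail bound for T gives $\mathsf M_m[17T-Qm]\le Kme^{-Q/K}$. Choose Q = Q(ε) so that this is at most εm.

The last term in (3.12) vanishes when β = 0. For β > 0 we use the telescoping identity from [7],

$$\sum_{h\ge g}\pi_h\exp[-(\|h\|_1-\|g\|_1)/\beta]=1 .$$

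Since D(h) ≤ 2(‖h‖₁ − ‖g‖₁) for h ≥ g, it implies w_h ≤ π_h exp[−D(h)/(2β)] for all h. By Jensen's inequality, (3.11) and Condition 1.3,

$$\begin{aligned}e^{\langle D_+\rangle/(4\beta)}&\le1+\sum_h\pi_he^{-[D(h)]_+/(4\beta)}\le1+\sum_h\pi_he^{-[\|h\|^2-W]_+/(8\beta)}\\&=1+\int_0^\infty e^{-s}\sum_{h:\|h\|^2\le W+8\beta s}\pi_h\,ds\le1+A(1+W+8\beta).\end{aligned}$$

Thus 8⟨D₊⟩ ≤ ε√W + C(ε,β,A). Also $\mathsf M_m[\sqrt W]\le K\sqrt{\rho+m}$.

For m ≥ m₀(ε), the m-th root in (3.10) is at most 1 + ε. Combining (3.9), (3.10) and (3.12), and renaming ε, proves (i).

**Lower bound.** For ρ > 0 and λ ∈ (0,1/16), put

$$z_1=\frac{2\kappa\sqrt\rho}{1-2\lambda-2\kappa},\qquad v=\frac{(\sqrt\rho+z_1)^2}{1-8\kappa},\qquad z_2=2\kappa\sqrt{2v}.$$

The quantity λ(z₁² + v − ρ) is continuous in λ. It tends to 0 as λ → 0 and to infinity as λ → 1/16. Choose λ so that it equals m. For ρ = 0, take instead λ = 1/16, z₁ = 0 and v = 16m, and define z₂ in the same way.

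In both cases (√ρ + z₁)² = (1 − 8κ)v and z₁² + v = ρ + m/λ. In particular v ≥ 8m. Direct substitution shows that

$$\lambda z_1^2+\kappa(\sqrt\rho+z_1)^2-z_1^2/2=[\lambda+\gamma^\circ(\lambda)]\rho .$$

Since z₂²/2 = 4κ²v, it follows that

$$(z_1^2+z_2^2)/2=m-\rho\gamma^\circ(\lambda)\le m. \tag{3.13}$$

Let n = N + 1 with N ≥ v, and t = √(v/N). Take h = (1,t,…,t), 𝓗 = {0,h} and μ = (√ρ,0,…,0). Then r(μ,𝓗) ≤ ρ. With Z = (2N)^{−1/2}Σ_{i≥2}(ξ_i² − 1),

$$\hat R(0)-\hat R(h)=Y_1^2-2-v+(2-t)\sqrt{2v}\,Z .$$

Consider the event Ω = {z₁ ≤ ξ₁ ≤ z₁ + 1, Z ≥ z₂ + 1}. For large N, the last difference is at least √v on Ω. Since π₀ ≤ π_h = 1, the weight w of h satisfies 1 − w ≤ exp[−√v/(2β)] there. For β = 0 we have w = 1. Hence, on Ω and for m ≥ m₁(ε,β), the loss is at least

$$[\xi_1-(1-w)Y_1]^2+w^2v\ge z_1^2+v-Kv(1-w)\ge\rho+m/\lambda-1 .$$

By the central limit theorem and (3.13), **P**(Ω) ≥ exp[−m + ργ°(λ) − K√m] for large N. Therefore

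$$\mathsf M_m[\Delta]\ge\Big(\frac m\lambda-1\Big)\exp\Big[-1+\frac{\rho\gamma^\circ(\lambda)}m-\frac K{\sqrt m}\Big]\ge(1-\varepsilon)\Psi_m^\circ(\rho).\qquad∎$$

### 3.3 Proof of Theorem 1.4

The right sides of (1.3) and (1.4) are nondecreasing in ρ, so it suffices to take 𝓗 = 𝓜. Let l and P₀ be given by Lemma 3.5, and let g minimize R over $\mathcal C_{P_0}$. Put ρ̄ = ρ + 10l, so that R(g) ≤ ρ̄.

There are at most (k + 1)^{6k} k-partitions, and |𝓢_k| ≤ (k + 1)^{12k}. Thus b(k) = 13k log(k + 1) satisfies

$$\sum_{k\ge1}|\mathcal S_k|e^{-b(k)}\le1. \tag{3.14}$$

For every δ > 0 and all k, l ≥ 1,

$$a(k+l)-a(k)+b(k+l)\le\delta a(k)+C(\delta)a(l). \tag{3.15}$$

Indeed, the ratio of the left side to a(k) tends to zero uniformly as k/l → ∞. When k/l is bounded, the left side is at most a constant multiple of a(l).

**Step 1: the basic inequality.** Regard the weights as a distribution w on pairs (k,h) with h ∈ 𝓢_k. It is proportional to exp[−F/(2β)], where F(k,h) = R̂(h) + 2βa(k). Let ⟨·⟩ denote the average over (k,h). The averages below are finite because R̂ is bounded on [0,1]ⁿ for fixed Y.

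We have F − inf F ≤ 2β log(1/w). Jensen's inequality and (3.14) give ⟨log(1/w)⟩ ≤ ⟨b(k)⟩.

If P is a j-partition and f ∈ 𝓒_P, rounding f upwards gives an element of 𝓢_j and increases R̂ by at most 2. Therefore, for every Y and all such j and f,

$$\big\langle\hat R(h)+2\beta a(k)-2\beta b(k)\big\rangle\le\hat R(f)+2+2\beta a(j). \tag{3.16}$$

For each (k,h), fix a k-partition carrying h and merge its breakpoints with those of P₀. This gives a (k + l)-partition P = P(k,h) with h, g ∈ 𝓒_P. Let J^P minimize R̂ over 𝓒_P. On a block B it equals (1 − |B|/‖Y_B‖²)₊. Put Γ = R̂(h) − R̂(J^P).

Use (3.16) with f = J^P and j = k + l, and average its right side. By (3.15), for every δ > 0,

$$\langle\Gamma\rangle\le\delta\langle a(k)\rangle+C(\delta,\beta)a(l). \tag{3.17}$$

The function R̂ is quadratic and 𝓒_P is convex. The optimality of J^P, and comparison with (h + g)/2, give respectively

$$\Gamma\ge\|(h-J^P)\cdot Y\|^2,\qquad\Gamma\ge\tfrac12[\hat R(h)-\hat R(g)]+\tfrac14\|(h-g)\cdot Y\|^2. \tag{3.18}$$

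**Step 2: proof of (1.4).** Taking f = g in (3.16) and using (3.15), we get

$$\langle\hat R(h)-\hat R(g)\rangle+\beta\langle a(k)\rangle\le C(\beta)a(l).$$

Add half of this inequality to (3.17) with δ = β/4, and use the second bound in (3.18). This gives

$$\big\langle\hat R(h)-\hat R(g)+\tfrac14\|(h-g)\cdot Y\|^2\big\rangle+\tfrac\beta4\langle a(k)\rangle\le C(\beta)a(l). \tag{3.19}$$

The difference between L(h) − L(g) and the expression inside the first average is

$$H(h)=2\sum_i(h_i-g_i)(\xi_iY_i-1)-\tfrac14\|(h-g)\cdot Y\|^2 .$$

For |s| ≤ 1/2, Gaussian integration and e^{−2s} ≤ 1 − 2s + 4s² give

$$\mathbf Ee^{s(\xi_iY_i-1)-2s^2Y_i^2}=\frac{e^{-s}}{\sqrt{1-2s+4s^2}}\exp\Big[-\frac{3s^2\mu_i^2}{2(1-2s+4s^2)}\Big]\le1 .$$

With s = (h_i − g_i)/16, this shows that **E**e^{H(h)/32} ≤ 1. By (3.14), the variable T′ = sup_{k,h}[H(h) − 32b(k)]₊ satisfies **P**{T′ > x} ≤ e^{−x/32}. Hence $\mathsf M_m[T']\le32m$.

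Insert H(h) ≤ T′ + 32b(k) into (3.19), and use (3.15) once more. We obtain

$$\langle L(h)\rangle+\tfrac\beta8\langle a(k)\rangle\le L(g)+T'+C(\beta)a(l). \tag{3.20}$$

The loss of $\hat\mu^*_\beta$ is at most ⟨L(h)⟩. Lemmas 3.6 and 3.4(i) give

$$\mathsf M_m[L(g)-\rho]\le\mathsf M_m[\chi^2_{\bar\rho}-\rho]\le\Phi_m(\rho)+10l+2m .$$

Since a(l) ≤ K(1 + ρ)^{1/3}log²(2 + ρ), inequality (1.4) follows.

**Step 3: high moments.** Fix λ ∈ (0,1/4) and η ∈ (0,1). Let P be a j-partition with g ∈ 𝓒_P. Its blocks have size at most j⁶, and the minimum of R over 𝓒_P is at most ρ̄. Apply Lemma 3.7 on each block, and the inequality e^{λx} ≤ (1 − 2λ)^{−x/2} on the tail. This gives

$$\mathbf Ee^{\lambda L(J^P)}\le\Big(\frac{Kj^3}{1-4\lambda}\Big)^j(1-2\lambda)^{-\bar\rho/2}.$$

Let U be the supremum of L(J^P) − Qb(j) over all such j and P. If Q = Q(λ) is large enough, summing over j and P yields

$$\mathbf Ee^{\lambda(U-\bar\rho)}\le e^{\bar\rho\gamma(\lambda)}. \tag{3.21}$$

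By the first bound in (3.18),

$$L(h)\le(1+\eta)[U+Qb(k+l)]+(1+\eta^{-1})\Gamma .$$

Average this inequality, and apply (3.15) and (3.17) with δ small enough. Then use (3.20). With C = C(η,λ,β),

$$\begin{aligned}\langle L(h)\rangle&\le(1+\eta)U+\tfrac{\eta\beta}8\langle a(k)\rangle+Ca(l)\\&\le(1+\eta)U+\eta[L(g)+T']+Ca(l).\end{aligned}$$

By Lemmas 3.6 and 3.4(i), $\mathsf M_m[L(g)]\le\bar\rho+2m$. Hence (3.1) and (3.21) give

$$\mathsf M_m[\Delta]\le(1+\eta)\frac m{e\lambda}e^{\bar\rho\gamma(\lambda)/m}+K\eta(\rho+m)+C(\eta,\lambda,\beta)a(l). \tag{3.22}$$

**Step 4: proof of (1.3).** Suppose that (1.3) fails for some ε and β. Then there is a sequence of triples (n,μ,m) along which $\mathsf M_m[\Delta]-(1+\varepsilon)\Psi_m(\rho)\to\infty$. By (1.4), m + ρ → ∞. Pass to a subsequence on which ρ/m → c ∈ [0,∞].

If c = ∞, then (1.4) and Lemma 3.4(iii) give $\mathsf M_m[\Delta]\le(1+o(1))\Psi_m(\rho)$, a contradiction.

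If c < ∞, then m → ∞, a(l) = o(m) and ρ̄/m → c. Divide (3.22) by m and take the upper limit. Then let η ↓ 0 and λ ↑ λ_c. We obtain $\limsup\mathsf M_m[\Delta]/m\le G(c)$, which contradicts Lemma 3.4(ii). ∎

### 3.4 Proof of Theorem 1.5

Write 𝓔_m = 𝓔_m(μ̃,ρ) and d = ⌊ρ⌋. We use Anderson's inequality [1]: for a centered Gaussian vector W and a fixed vector z, ‖W + z‖ is stochastically at least ‖W‖.

The first claim is trivial for d = 0. Otherwise take n = d and 𝓗 = {(1,…,1)}, so that r(μ,𝓗) = d for all μ. Under the prior N(0,sI_d), the posterior is Gaussian with covariance αI_d, where α = s/(1 + s). The loss of any estimate is therefore stochastically at least αχ²_d. Letting s → ∞ gives 𝓔_m ≥ Φ_m(d).

For the second claim, it suffices to consider sequences with m + ρ → ∞ and ρ/m → c ∈ [0,∞].

- If c = ∞, Lemma 3.4 gives Φ_m(d) ≥ Ψ_m(ρ) − 7m = (1 − o(1))Ψ_m(ρ).
- If c < ∞ and y_c = 0, the claim follows from 𝓔_m ≥ Φ_m(d) and (3.4).

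It remains to treat c < ∞ with y = y_c > 0. Fix t ∈ (0,1/2), and put τ = t/(1 − t), N = ⌈ym/t²⌉ and n = d + N. Split vectors into their first d and last N coordinates, as in μ = (μ′,μ″). Let 𝓗 = {h⁰,h¹}, where both multipliers equal 1 on the first part, and they equal 0 and t respectively on the second.

Consider two priors. Under both, μ′ ∼ N(0,mI_d). Under **P**₀, μ″ = 0. Under **P**₁, μ″ ∼ N(0,τI_N) independently of μ′. Put α = m/(m + 1).

The assumption 𝓔₁(μ̃,ρ) = o(ρ) implies that, for every δ > 0,

$$\mathbf E_\mu\|\tilde\mu-\mu\|^2\le(1+\delta)r(\mu,\mathcal H)+C,$$

where C depends only on δ and the rule. Under **P**₁, the mean of R(μ,h¹) is d + Nt. The posterior mean of μ″ is tY″, so

$$\mathbf E_1\|\tilde\mu-\mu\|^2\ge\alpha d+Nt+\mathbf E_1\|\tilde\mu''-tY''\|^2 .$$

Since d = O(N) and α → 1, we conclude that **E**₁‖μ̃″ − tY″‖² = o(N). In **P**₁-probability,

$$\frac{\|tY''\|^2}N\to\frac{t^2}{1-t}>t^2,\qquad\frac1N\log\frac{d\mathbf P_1^Y}{d\mathbf P_0^Y}\to\frac{\tau-\log(1+\tau)}2=\frac{t^2}4+O(t^3),$$

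where $\mathbf P_i^Y$ is the marginal law of Y. Thus, with **P**₁-probability tending to one, ‖μ̃″‖² ≥ Nt² and the log-likelihood ratio is at most Nt²(1/4 + Kt). Changing the measure, we get for large m

$$\mathbf P_0\{\|\tilde\mu''\|^2\ge ym\}\ge\tfrac12\exp[-Nt^2(1/4+Kt)] .$$

Under **P**₀ we have r(μ,𝓗) = d. Given Y, Anderson's inequality shows that ‖μ̃′ − μ′‖² is stochastically at least αχ²_d. Hence

$$\mathcal E_m^m\ge\tfrac12\exp[-Nt^2(1/4+Kt)]\ \mathbf E[\alpha\chi^2_d-d+ym]_+^m .$$

By (3.4), liminf 𝓔_m/m ≥ e^{−Kty}G(c). Let t → 0 and apply Lemma 3.4(ii). ∎

### 3.5 Proof of Theorem 1.6

Put (γ̃,v,B) = (γ°,6,16) for $\hat\mu^\circ_\beta$ and (γ̃,v,B) = (γ,1,4) for $\hat\mu^*_\beta$. In both cases γ̃(λ) ≤ vλ²/(1 − Bλ) for 0 < λ < 1/B; see (3.8). For a suitable x₀,

$$\mathsf M_m[\Delta]\le(1+\varepsilon)\frac m{e\lambda}e^{\rho\tilde\gamma(\lambda)/m},\qquad m\ge x_0,\quad0<\lambda\le1/B. \tag{3.23}$$

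For $\hat\mu^\circ_\beta$ this follows from Theorem 1.3(i). For $\hat\mu^*_\beta$ it follows from (1.3), because (3.1) gives

$$\Psi_m(\rho)\le\frac{m}{e\theta\lambda}(1-\theta)^{-1/m}e^{\rho\gamma(\lambda)/m}\qquad\text{for every }\theta\in(0,1).$$

The additive constants are absorbed because the right side of (3.23) is at least Bm/e.

For x ≥ x₀, take

$$t=2\sqrt{v\rho x}+Bx,\qquad\lambda=\frac{\sqrt x}{\sqrt{v\rho}+B\sqrt x},\qquad m=\lambda t\ge x .$$

Then λt − ργ̃(λ) ≥ x. Markov's inequality and (3.23) give **P**{Δ > (1 + ε)t} ≤ e^{−x}. This proves (1.5) and (1.6).

Conversely, suppose that **P**{Δ > A₁√(ρx) + A₂x} ≤ e^{−x} for all x ≥ x₀, uniformly over the problems in question. Then Δ is stochastically at most A₁√(ρ(ζ + x₀)) + A₂(ζ + x₀). Hence $\mathsf M_1[\Delta]=O(1+\sqrt\rho)$ and, as m → ∞, uniformly in ρ,

$$\mathsf M_m[\Delta]\le(1+o(1))\Big[A_1\sqrt{\frac{m\rho}{2e}}+\frac{A_2m}e\Big].$$

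For $\hat\mu^\circ_\beta$, compare this with Theorem 1.3(ii) and (3.9), at ρ = m² and at ρ = 0. This gives A₁ ≥ √24 and A₂ ≥ 16.

For an arbitrary rule, Theorem 1.5 applies. Since Ψ_m(0) ∼ 4m/e, we get A₂ ≥ 4. For fixed m, Ψ_m(ρ) ∼ √(2ρ) $\mathsf M_m[\xi_1]$ as ρ → ∞. Since $\mathsf M_m[\xi_1]\sim\sqrt{m/e}$ as m → ∞, we get A₁ ≥ 2. ∎
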